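# Limits on the Convergence Rate of Distributed Algorithms for Suppressing Epidemic Spread

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two controllers, each knowing one part of a directed contact network, seek the cheapest curing rates that stop a mean-field susceptible-infected-susceptible epidemic. Mai, Battou and Mills gave a distributed iteration for this task that converges geometrically. We determine how far any algorithm can improve on this. Suppose that the parts meet at $k\ge2$ boundary nodes and that messages have $M$ bits. For every randomized $t$-round algorithm there is a network, depending on $t$, on which it fails with probability above $0.9$ to reach relative cost error $\mu^{t+4}$, where $\mu=\Omega(k^{-4}(M\log M)^{-2/(k-1)})$. Conversely, given a priori bounds on the solution, unlimited local computation, and $M$ large relative to $k$, a deterministic algorithm converges at rate $O(k(\log M/M)^{2/(k-1)})$. For fixed $k$, the best worst-case rate is therefore $M^{-2/(k-1)+o(1)}$. The lower bound rests on a realization theorem: up to scaling and a fixed quadratic term, the optimal cost of a subnetwork can approximate any compactly supported smooth function of its boundary state.**

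***Index Terms*—networked control systems, optimization algorithms, communication complexity, matrix balancing.**

## I. Introduction

LARGE contact networks are rarely run by a single authority. Each region knows its own contacts, yet the cheapest way to stop an infection depends on all of them. For the mean-field susceptible-infected-susceptible (SIS) model [2], the centralized problem is a geometric program [3]. Mai, Battou and Mills [1] divide the network among an overlay of controllers. They prove that a Jacobi iteration, in which only boundary values are exchanged, converges geometrically to the optimum.

That iteration uses little of what a controller knows. A controller could optimize its interior exactly, send Hessians or higher derivatives, or replace its region by a small equivalent network. For a resistor network, the last option reduces a region with $k$ boundary nodes to a $k\times k$ matrix [4], and iteration becomes unnecessary. In this paper, we ask how much such measures can gain for epidemic control.

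*Related works:* The curing problem is an instance of matrix balancing [5]. A lower bound for Osborne's balancing iteration appears in [6], but it does not constrain other algorithms. For minimizing a sum of two convex functions of $n$ variables, Tsitsiklis and Luo [7] show that $\Omega(n\log(1/\epsilon))$ bits are needed. With $M$-bit messages this still permits a rate of $2^{-\Theta(M/n)}$. Arjevani and Shamir [8] bound the number of rounds under a structural assumption on the algorithm, and ask for multi-round bounds without one. Closest to our lower bound are the trade-offs between rounds and bits for planar convex problems in [9], [10], from which we take the idea of nesting instances. The hard instances in [7]–[10] need not come from any network.

Nonlinear Kron reduction is studied in [11]. Obstacles to small equivalent networks are known for power-law resistors [12], [13] and for terminal cuts [14]. These results concern a single reduction, whereas our controllers may interact.

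*Our contributions:* We first show that optimal curing costs of subnetworks can imitate arbitrary smooth functions (Theorem 1). We deduce a lower bound for all randomized algorithms with bounded messages (Theorem 2). It extends to unweighted networks and to chains of controllers. Finally, for two controllers with a priori bounds and unlimited local computation, we match its exponent in $M$ for every fixed $k$ (Theorem 3). To our knowledge, no lower bound on the rate of arbitrary algorithms was previously known for this problem.

Section II sets up the model. Sections III and IV contain the results, and Section V discusses their scope. Longer proofs are in the Appendix.

*Notation and terminology:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $s_+=\max\{s,0\}$, and $\log=\log_2$. Throughout, $k\ge2$, $n=k-1$, and $\mathcal H=\{u\in\mathbb R^k:\mathbf 1^{\mathsf T}u=0\}$. The closed ball of radius $R$ about $0$ in $\mathcal H$ is $\mathcal B_R$. The constants $\gamma,\gamma_i,C,C_0$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, are positive and absolute. We fix a smooth radial cutoff $\chi:\mathcal H\to[0,1]$ that equals $1$ on $\mathcal B_{1/2}$, vanishes outside $\mathcal B_1$, and has $|\nabla\chi|,\|\nabla^2\chi\|=O(1)$.

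## II. Problem Formulation and Assumptions

### A. Curing Cost and Its Reduction to the Boundary

An edge from $j$ to $i$ has infection rate $\beta_{ij}>0$. Node $i$ has curing rate $\delta_i\ge0$ and unit cost $w_i>0$. The infection probabilities obey
$$\dot p_i=(1-p_i)\textstyle\sum_j\beta_{ij}p_j-\delta_ip_i.$$

*Assumption 1:* The contact graph is strongly connected and does not change over time.

The epidemic dies out exactly when $\lambda_c\le0$, where $\lambda_c$ is the largest real part of an eigenvalue of $[\beta_{ij}]-\mathrm{diag}(\delta)$. Let $U_0^*$ be the minimum of $U(\delta)=w^{\mathsf T}\delta$ under this constraint. Put $\tilde b_{ij}=w_i\beta_{ij}$ and
$$F(y)=\sum_{i,j}\tilde b_{ij}e^{y_j-y_i},\qquad \delta_i(y)=\sum_j\beta_{ij}e^{y_j-y_i}.$$
Each term of $F$ is the *cost* of an edge. By the Perron–Frobenius theorem,
$$\lambda_c\le0\iff \delta\ge\delta(y)\ \text{ for some }y. \tag{1}$$
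Hence $U_0^*=\min F$, as in [1]. Prescribing a decay rate only shifts all curing rates by a constant.

Two controllers hold the parts $\mathcal C_1,\mathcal C_2$ of a partition of the nodes. Each knows the costs of its nodes and the weights $\tilde b_{ij}$ of all edges touching them. The *boundary* $\mathcal K$ consists of the $k$ nodes of $\mathcal C_1$ adjacent to $\mathcal C_2$. Write $F=F_1+F_2$, where $F_1$ collects the edges inside $\mathcal C_1$. The *reduced costs* are
$$\Phi_c(u)=\min\{F_c(y):y_{\mathcal K}=u\},\qquad \Phi=\Phi_1+\Phi_2.$$
The minima are attained, since every other node lies on a walk from $\mathcal K$ to $\mathcal K$ through its own part. These functions are convex and invariant under adding multiples of $\mathbf 1$, so we restrict them to $\mathcal H$. Then $\min\Phi=U_0^*$. The reduced cost of any network with $k$ marked *terminals* is defined in the same way.

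### B. Problem Statements

*Assumption 2:* Both controllers know numbers $R,\Gamma$ such that $\Phi$ has a minimizer in $\mathcal B_R$ and $\Phi\le\Gamma$ on $\mathcal B_R$.

Every network admits such numbers. In each round, the controllers simultaneously send each other $M\ge2$ bits. Local computation is unrestricted, and shared randomness is allowed. After $t$ rounds, each controller outputs curing rates for its own nodes. The output is *$\epsilon$-accurate* if
$$\lambda_c\le0\quad\text{and}\quad U(\delta)\le U_0^*+\epsilon\Gamma.$$
As $\Gamma\ge U_0^*$, a cure with relative cost error $\epsilon$ is $\epsilon$-accurate.

Let $e(k,M,t)$ be the infimum of those $\epsilon$ such that, for all $R,\Gamma$, some $t$-round algorithm is $\epsilon$-accurate with probability at least $1/2$ on every network satisfying Assumptions 1–2.

*Problem 1:* (Realization) *How rich is the class of reduced costs?*

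*Problem 2:* (Best Rate) *Determine $\mu^*(k,M)=\limsup_{t\to\infty}e(k,M,t)^{1/t}$.*

## III. Main Result for Problem 1

Call $\varphi\in C^2(\mathcal H)$ *admissible* if it vanishes outside $\mathcal B_1$ and $\|\nabla^2\varphi\|\le1/2$ everywhere. Any compactly supported $C^2$ function becomes admissible after scaling.

**Theorem 1:** For every $\eta\in(0,1)$ and integer $D\ge1$, there is an integer $\ell\ge2$ with the following property. For each admissible $\varphi$, some strongly connected network with $w=\mathbf 1$ and $k$ terminals has a reduced cost $\Phi_\varphi$ satisfying
$$\Big|\Phi_\varphi(\ell u/3)-2-\frac{1+(k^2-\frac12)|u|^2+\varphi(u)}{9k^3}\Big|\le\eta,\quad\forall u\in\mathcal B_1. \tag{2}$$
Its graph does not depend on $\varphi$ and has at most $D^2(k/\eta)^{O(k)}$ nodes. Each terminal is attached to the rest only by a *lead*, which is a two-way path of length $D$ with all rates $1/\ell$.

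*Proof:* See Appendix A. ∎

The construction places nodes on a sphere and joins them by edges that encode the support function of a convex body. Optimizing over these nodes projects the boundary vector onto the body. The use of a geometric graph was suggested by the induced-matching constructions of [15].

The scale $9k^3$ in (2) depends on neither $\eta$ nor $\varphi$. Many features can therefore be stored in one subnetwork without diluting one another. This rules out a compact analogue of Kron reduction.

**Corollary 1:** Let $\epsilon\le\gamma k^{-3}$. A fixed-length code that determines the reduced cost of each network of Theorem 1 (with $\eta=\epsilon$) within relative error $\epsilon$ needs at least $(\gamma k^{-3}/\epsilon)^{n/2}$ bits.

*Proof:* For $s\le1/4$, a maximal $2s$-separated subset of $\mathcal B_{1/2}$ has at least $(4s)^{-n}$ points. For any subset $S$ of them, $\sum_{p\in S}\gamma_0s^2\chi((u-p)/s)$ is admissible if $\gamma_0$ is small. Two different subsets give targets in (2) that differ somewhere by $\gamma_0s^2/(9k^3)$. Choose $s$ to make this $9\epsilon$. The reduced costs are below $3$ on the ball, so different subsets need different codewords. ∎

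## IV. Main Results for Problem 2

### A. Lower Bound for All Algorithms

**Theorem 2:** There is a constant $\gamma$ such that the following holds for all $k,M\ge2$ and $t\ge1$. Put
$$\underline\mu(k,M)=\gamma k^{-4}(M\log M)^{-2/(k-1)},\qquad \epsilon=\underline\mu^{\,t+4}.$$
There is a finite family of networks on one graph, with $w=\mathbf 1$, at most $\epsilon^{-O(k)}$ nodes, and exactly $k$ two-way links between the parts, such that:

1. Assumptions 1–2 hold with common $R,\Gamma$, and $\Gamma\le2U_0^*$.
2. Every $t$-round algorithm is, on some member, $\epsilon$-accurate with probability less than $1/10$.

We reduce from pointer jumping on a tree (see, e.g., [16]). Each internal vertex $v$ of a complete $q$-ary tree of depth $L$ points to an independent uniformly random child $\pi(v)$. Controller $\mathcal C_1$ owns the pointers at even depth $|v|$, and $\mathcal C_2$ owns the rest. Following the pointers from the root gives the *true path*, which ends at a leaf $v^*$. We need a bound in which $q$ does not grow with $t$.

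**Lemma 1:** If $q\ge3$ and $L>t+1$, then after $t$ rounds $\mathcal C_1$ can name $v^*$ with probability at most
$$\frac2q+\frac{8t(M+2)}{(q-2)(L-t-1)}.$$

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* Set
$$\Lambda=\log(kM),\quad q=\lceil200M\Lambda\rceil,\quad L=t+1+\lceil t/\Lambda\rceil.$$
The bound in Lemma 1 is then below $1/10$. For small rational constants $\gamma_1,\gamma_2$, set
$$\kappa=\gamma_1k^{-2},\quad\rho=\tfrac14\kappa q^{-1/n},\quad\omega=\gamma_2k^{-4},\quad\eta=(\omega\rho^L/1200)^2.$$

*1) Nested balls.* By comparing volumes, $\mathcal B_\kappa$ contains points $d_1,\dots,d_q$ at mutual distance at least $4\rho$. Give the root the center $0$. If $v$ has center $p_v$, give its $j$-th child the center $p_v+\rho^{|v|}d_j$. The *ball of $v$* has center $p_v$ and radius $\rho^{|v|}$. The balls of the children of $v$ are disjoint and lie within $\rho^{|v|}/4$ of $p_v$.

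With $A=2k^2-1$, define for each internal vertex
$$\varphi_v(u)=-2A\,\langle p_{\pi(v)}-p_v,\,u-p_v\rangle\,\chi\big((u-p_v)/\rho^{|v|}\big).$$
Its Hessian has norm $O(A\kappa)$, which is at most $1/4$ for small $\gamma_1$. The Hessian vanishes outside the shell $\rho^{|v|}/2<|u-p_v|<\rho^{|v|}$, and these shells are pairwise disjoint. So the bound $1/4$ also holds for any sum of distinct $\varphi_v$.

*2) The network.* Let $g(u)=\omega\sum_{i<k}e^{(u_i-u_k)/3}$. The Hessian of $9k^3\chi g$ has norm $O(k^4\omega)\le1/4$. Hence
$$\varphi^{(1)}=\sum_{|v|\text{ even}}\varphi_v-9k^3\chi g,\qquad\varphi^{(2)}=\sum_{|v|\text{ odd}}\varphi_v$$
are admissible. Realize both by Theorem 1, with accuracy $\eta$ and $D=1$, and identify corresponding terminals.

For each $i<k$, add a *meter*: a path of $\ell$ edges of rate $\omega/\ell$ from terminal $i$ to terminal $k$. By the AM–GM inequality, the cost of such a path is least exactly when its edges have equal costs. The meters therefore add $g(u)$ to $\Phi(\ell u/3)$.

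Give the first network, the terminals and the meters to $\mathcal C_1$, and all other nodes to $\mathcal C_2$. Each controller's data then depend only on its own pointers. Put $R=\ell/3$ and $\Gamma=5$. By (2), $3\le\Phi\le5$ on $\mathcal B_R$.

*3) Location of the optimum.* For $u\in\mathcal B_{1/2}$, the value $\Phi(Ru)$ is within $2\eta$ of
$$\Psi(u)=4+\frac{2+A|u|^2+\sum_v\varphi_v(u)}{9k^3},\qquad\text{where }\nabla^2\Psi\succeq\frac{I}{3k}.$$
Near $p^*=p_{v^*}$, the functions $\varphi_v$ off the true path vanish. Those on it are affine, and their gradients telescope to $-2Ap^*$. Thus $\nabla\Psi(p^*)=0$.

On the sphere $|u-p^*|=\rho^L/3$ we have $\Psi(u)-\Psi(p^*)\ge\rho^{2L}/(54k)>4\eta$. By convexity of $\Phi$, every minimizer $Ru^*$ satisfies
$$|u^*-p^*|\le\rho^L/3. \tag{3}$$
This also completes the proof of claim 1.

*4) An accurate cure reveals the leaf.* Let $\delta$ be $\eta$-accurate, choose $y$ as in (1), and let $y^*$ minimize $F$. Write $f_e,f_e^*$ for the edge costs at $y,y^*$. We have
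$$\textstyle\sum_ef_e^*\ln(f_e/f_e^*)=\langle\nabla F(y^*),y-y^*\rangle=0.$$
The inequality $s-1-\ln s\ge(\sqrt s-1)^2$ now gives
$$\textstyle\sum_e\big(\sqrt{f_e}-\sqrt{f_e^*}\big)^2\le F(y)-U_0^*\le5\eta.$$
Since $F(y)\le10$, Cauchy–Schwarz yields $\sum_e|f_e-f_e^*|\le2\sqrt{50\eta}$. Also $\|\delta-\delta(y)\|_1=U(\delta)-F(y)\le5\eta$. Therefore
$$\|\delta-\delta(y^*)\|_1\le20\sqrt\eta. \tag{4}$$

For each $i<k$, controller $\mathcal C_1$ sums its outputs over the interior nodes of meter $i$ and multiplies by $\ell/((\ell-1)\omega)$. Call the resulting vector $m$. For $\delta(y^*)$, this procedure would give $E(u^*)$, where $E(u)=(e^{(u_i-u_k)/3})_{i<k}$. By (4), $\|m-E(u^*)\|_1\le40\sqrt\eta/\omega$.

For $u,u'\in\mathcal B_1$ and $d=u-u'\perp\mathbf 1$,
$$\|E(u)-E(u')\|_1\ge\tfrac13e^{-\sqrt2/3}\,\|d-d_k\mathbf 1\|_1\ge|d|/5.$$
Hence a point $\hat u\in\mathcal B_1$ minimizing $\|m-E(\hat u)\|_1$ satisfies $|\hat u-u^*|\le400\sqrt\eta/\omega=\rho^L/3$. By (3), $\hat u$ lies in the ball of $v^*$, so $\mathcal C_1$ can name $v^*$. By Lemma 1, $\eta$-accuracy has probability below $1/10$ on average over $\pi$, and hence for some $\pi$.

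*5) Size of $\eta$.* We have $q=O(M\log M\log k)$ and $(\log k)^{2/n}=O(1)$. Thus $\rho^2=\Omega(k^{-4}(M\log M)^{-2/n})$. Also $\rho\ge(kM)^{-O(1)}$, so $\rho^{2/\Lambda}=\Omega(1)$. Since $L\le t+2+t/\Lambda$, a small enough $\gamma$ gives
$$\rho^{2L}\ge\underline\mu^{\,t+2}\quad\text{and}\quad(\omega/1200)^2\ge\underline\mu^{\,2}.$$
So $\eta\ge\epsilon$, which proves claim 2 and the size bound. ∎

The function $\Psi$ has condition number $1+O(k^{-2})$, and every point of $\mathcal B_R$ is within a factor two of optimal. The difficulty is that neither controller knows in advance which small region of its reduced cost will matter.

*Remark 1:* (Unweighted networks) Claims 1–2 also hold when all infection rates equal $1$, with $k$ boundary nodes and a smaller $\gamma$. The graphs then vary within the family, have more links between the parts, and are much larger.

To see this, round the irrational rates above to rationals, with relative error at most $\eta/10$. Step 3 has room for this error. Let $W$ be a common denominator for the family. Replace each edge of rate $b$ by $Wb$ parallel two-edge paths with unit rates, giving the midpoints of cross edges to $\mathcal C_2$. The new reduced cost at $2u$ is $2W\Phi(u)$, and the optimal curing rates of the old nodes are multiplied by $W$. Step 4 loses only a factor of two.

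**Corollary 2:** Let $M\ge4$. On networks with $\lceil\log M\rceil+1$ boundary nodes, guaranteeing relative error $\epsilon$ with probability $1/2$ takes $\Omega(\log(1/\epsilon)/\log\log M)-4$ rounds.

*Proof:* For this $k$, we have $\underline\mu=\Omega(\log^{-4}M)$. ∎

The next result shows that distance in the overlay also slows every algorithm.

**Corollary 3:** Suppose $D+1$ controllers form a chain, with $k$ two-way links and $M$-bit messages between neighbors. For every $t$-round algorithm, there is a network on which it finds a cure of relative error at most $\underline\mu(k,DM)^{\lceil t/D\rceil+4}$ with probability less than $1/10$.

*Proof:* Use the construction above for $\lceil t/D\rceil$ rounds and $DM$ bits, with leads of length $D$. Give the $D-1$ interior layers of the second network's leads to the intermediate controllers, whose data are then public.

Suppose both end controllers know all intermediate states. Neither end can influence the other's next $D$ messages, so each can compute its own in advance. After exchanging these $DM$ bits, both again know all intermediate states. The chain is thus simulated in $\lceil t/D\rceil$ two-party rounds. ∎

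### B. An Algorithm with the Same Exponent

**Theorem 3:** There is a constant $C$ such that the following holds. Suppose that $t\ge4$ and
$$\bar\mu(k,M):=Ck\,(\log M/M)^{2/(k-1)}<1.$$
Under Assumptions 1–2, some deterministic $t$-round algorithm is always $\bar\mu^{\,t-3}$-accurate.

*Algorithm description:* The controllers exchange coarse polyhedral models of their reduced costs, zoom in on the near-minimizers of the sum, and repeat. They start from $f_c(u)=\Phi_c(Ru)/\Gamma$. The resolution $\theta$ is set by $M$, and a few final rounds convert the result into curing rates.

**Algorithm 1:** $\mathrm{Zoom}(f_1,f_2,r)$

1. If $r=0$, return $0$.
2. Each $\mathcal C_c$ picks $g_c\in\partial f_c(0)$ and forms
$$\psi_c(u)=f_c(u)-f_c(0)-\langle g_c,u\rangle,$$
$$\bar\psi_c(u)=\min_v\{\psi_c(v)+4|u-v|\},\qquad\bar f_c(u)=\bar\psi_c(u)+\langle g_c,u\rangle.$$
3. In one round, agree on a convex $\tilde f$ within $\theta$ of $\bar f=\bar f_1+\bar f_2$ on $\mathcal B_n$.
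4. Let $P=\{u\in\mathcal B_n:\tilde f(u)\le\min_{\mathcal B_n}\tilde f+2\theta\}$. By a common rule, choose an invertible affine $T$ with $T(\mathcal B_1)\subset P\subset T(\mathcal B_n)$.
5. Let $u=T\big(\mathrm{Zoom}(\bar f_1\circ T/(4\theta),\ \bar f_2\circ T/(4\theta),\ r-1)\big)$.
6. Return $u/(1+4\theta(24\theta)^{r-1})$.

*Proof of Theorem 3:* See Appendix C. ∎

Theorems 2 and 3 together give the following.

**Corollary 4:** For every fixed $k\ge2$, we have $\mu^*(k,M)=M^{-2/(k-1)+o(1)}$ as $M\to\infty$.

## V. Discussion

The geometric form of the guarantee in [1] cannot be improved in the worst case, and long messages help little. For fixed $k$ and large $M$, a round with $M$-bit messages buys only about $\frac{2}{k-1}\log M$ bits of accuracy in the cost.

The results have two main limits. First, the hard networks depend on $t$ and have widely spread rates (or, in Remark 1, very many nodes). Faster asymptotic convergence on one fixed network is not excluded. Second, $\underline\mu$ and $\bar\mu$ differ by a factor $O(k^5(\log M)^{4/n})$, and Theorem 3 needs $M\ge k^{\Omega(k)}$. The lower bound holds for all $M$, but we do not determine the best rate when $M$ is polynomial in $k$. In particular, we do not claim that the iteration of [1] attains it.

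## Appendix

### A. Proof of Theorem 1

Let $f(u)=1+|u|^2/2+\varphi(u)$ and $Q^*(u)=\big(f(u)+(k^2-1)|u|^2\big)/k^3$. The target in (2) is $2+Q^*(u)/9$.

*1) Writing $f$ as a squared distance.* We have $\frac12I\preceq\nabla^2f\preceq\frac32I$. Both $\varphi$ and $\nabla\varphi$ vanish on the unit sphere, so $|\nabla\varphi|\le(1-|u|)/2$ and $|\varphi|\le(1-|u|)^2/4$ on $\mathcal B_1$. Hence $f\ge3/4$ everywhere, while $f\le3/2$ and $|\nabla f|\le1$ on $\mathcal B_1$.

For $p\in\mathcal H$, define $h(p)=\max_u\{f(u)-|u-p|^2\}$, so that $h(p)\ge f(p)\ge3/4$. The maximizer is determined by $p=u-\nabla f(u)/2$, which is a $C^1$ diffeomorphism of $\mathcal H$. At corresponding points,
$$\nabla h(p)=\nabla f(u),\qquad\nabla^2h=\nabla^2f\,(I-\tfrac12\nabla^2f)^{-1}\succeq\tfrac23I.$$
If $|u|\le1$, then $2h\nabla^2h\succeq I\succeq\nabla h\nabla h^{\mathsf T}$. If $|u|>1$, then locally $h=1+|p|^2$, and again $2h\nabla^2h\succeq\nabla h\nabla h^{\mathsf T}$. Thus $\sqrt h$ is convex, and so is the set
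$$\{p+s\mathbf 1/\sqrt k:\ p\in\mathcal H,\ s\ge\sqrt{h(p)}\}\subset\mathbb R^k.$$
Its squared distance from $u\in\mathcal H$ is $\min_p\{|u-p|^2+h(p)\}$. This is at least $f(u)$ by the definition of $h$, with equality at $p=u-\nabla f(u)/2$. For $u\in\mathcal B_1$, the nearest point has norm at most $1+\sqrt{3/2}<3$. Intersecting with the ball of radius $3$ gives a compact convex set $K$ with
$$\mathrm{dist}(u,K)^2=f(u),\quad\forall u\in\mathcal B_1. \tag{5}$$
Its support function $\sigma(v)=\max_{p\in K}\langle p,v\rangle$ is $3$-Lipschitz.

*2) Projection by difference constraints.* Let $\theta=1/\lceil10/\eta\rceil$. Let $\xi$ be uniform on the unit sphere of $\mathbb R^k$, so that $\mathbb E\xi\xi^{\mathsf T}=I/k$, and let $\bar\xi$ be its projection onto $\mathcal H$.

The Voronoi cells of a maximal $\theta/2$-separated set partition the sphere into $J\le(5/\theta)^k$ cells $S_j$. Each has positive measure and diameter at most $\theta$. Pick $\xi_j\in S_j$ and put
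$$a_{ij}=\tfrac1k\,\mathbb E\big[(1+\bar\xi_i)\,1_{\xi\in S_j}\big]>0,\qquad i\le k,\ j\le J,$$
where $\bar\xi_i$ is the $i$-th coordinate of $\bar\xi$. These weights sum to $1$.

Regard $z\in\mathbb R^J$ as a step function on the sphere. For $u\in\mathcal B_1$, expansion gives
$$Q(u,z):=\sum_{i,j}a_{ij}\Big(\frac{z_j}k-u_i\Big)^2=\frac{\mathbb E[z(\xi)^2-2z(\xi)\langle\xi,u\rangle]}{k^2}+\frac{|u|^2}k. \tag{6}$$
Consider the constraints
$$z_j-z_l\le\sigma(\xi_j-\xi_l),\quad\forall j\ne l. \tag{7}$$
We claim:

(a) Some $z$ with all $|z_j|\le3$ satisfies (7) and $Q\le Q^*+6\theta$.

(b) Every $z$ that violates (7) by at most $\theta$ has $Q\ge Q^*-5\theta$.

For (a), let $p$ be the point of $K$ nearest to $u$. Take $z_j=\langle p,\xi_j\rangle$, which satisfies (7). By (5), the linear function $\langle p,\xi\rangle$ would make the right side of (6) equal to $Q^*$. The step function differs from it by at most $3\theta$, which changes (6) by at most $24\theta/k^2\le6\theta$.

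For (b), put $p=k\,\mathbb E[z(\xi)\xi]$. From $\mathbb E(z(\xi)-\langle p,\xi\rangle)^2\ge0$ we get $k\,\mathbb Ez^2\ge|p|^2$. Hence
$$k^3Q\ge|p-u|^2+(k^2-1)|u|^2. \tag{8}$$
We show that $p$ nearly belongs to $K$. All points $\xi,\xi'$ of the sphere satisfy $z(\xi)-z(\xi')\le\sigma(\xi-\xi')+7\theta$. Given a unit vector $v$, use the measure-preserving reflection $\xi'=\xi-2\langle\xi,v\rangle v$:
$$\begin{aligned}\langle p,v\rangle&=k\,\mathbb E\big[\langle\xi,v\rangle_+\,(z(\xi)-z(\xi'))\big]\\&\le2k\,\mathbb E\big[\langle\xi,v\rangle_+^2\big]\,\sigma(v)+7k\theta=\sigma(v)+7k\theta.\end{aligned}$$
By separation, $\mathrm{dist}(p,K)\le7k\theta$. By (5), $|p-u|^2\ge f-14k\theta\sqrt f\ge f-18k\theta$. Now (8) gives (b).

*3) Squares from exponentials.* Direct integration shows that $\int_0^12(1-\tau)e^{(\Delta-\tau)_+}d\tau$ equals $1+\Delta_+^2$ for $\Delta\le1$. For $\Delta\ge1$ it equals $2e^{\Delta-1}\ge1+\Delta^2$.

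For $\tau\in\{0,\theta,\dots,1-\theta\}$, put $m_\tau=\int_\tau^{\tau+\theta}2(1-s)\,ds$, and let
$$S(\Delta)=\sum_\tau m_\tau\big(e^{(\Delta-\tau)_+}+e^{(-\Delta-\tau)_+}\big).$$
Rounding $\tau$ down multiplies the integrand by a factor in $[1,e^\theta]$. Therefore
$$S(\Delta)\ge2+\Delta^2\ \text{ for all }\Delta,\qquad S(\Delta)\le e^\theta(2+\Delta^2)\ \text{ for }|\Delta|\le1. \tag{9}$$

*4) The network.* Write $\zeta=y/\ell$. We use two elements, each directed from a node $v$ to a node $v'$.

- A *line* of weight $a$ is a path of $\ell$ edges of rate $a/\ell$. Its least cost is $ae^{\zeta_v-\zeta_{v'}}$.
- A *tie* with offset $\alpha$ is one edge of rate $e^{-\ell\alpha}/\ell$. It represents the constraint $\zeta_v-\zeta_{v'}\le\alpha$. It costs at most $1/\ell$ if the constraint holds. If it costs at most $\ell$, the violation is at most $2\ln\ell/\ell$.

Join each terminal $i$ to a copy $i'$ by a lead, whose edges are ties with offset $0$. Create a node $j$ for each cell. For $j\ne l$, add a tie from $j$ to $l$ with offset $\sigma(\xi_j-\xi_l)/(3k)$.

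For each $i,j,\tau$ and each ordering $(v,v')$ of $\{i',j\}$, create a node $o$. Add a tie from $v$ to $o$ with offset $\tau$, a tie from $v'$ to $o$ with offset $0$, and a line from $o$ to $v'$ of weight $a_{ij}m_\tau$. Subject to the two constraints, the least cost of this line is $a_{ij}m_\tau e^{(\zeta_v-\zeta_{v'}-\tau)_+}$.

The graph is strongly connected and independent of $\varphi$. Choose $\ell$ to be at least $1/\theta$ times the number of ties, and so large that $(D+3k)\,2\ln\ell/\ell\le\theta$. This is possible within the stated size bound.

Fix $\zeta_i=u_i/3$ at the terminals, and write $\Delta_{ij}=(z_j/k-u_i)/3$. For the upper bound, take $z$ from (a) and put $\zeta_j=z_j/(3k)$. Keep $\zeta$ constant along each lead, and give each $o$ its least feasible value. All constraints hold and $|\Delta_{ij}|<1$. By (9),
$$\Phi_\varphi(\ell u/3)\le\theta+\sum_{i,j}a_{ij}S(\Delta_{ij})\le\theta+e^\theta\Big(2+\frac{Q^*+6\theta}9\Big).$$

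This is less than $\ell$, so at a minimizer each constraint is violated by at most $2\ln\ell/\ell$. Then $z_j=3k\zeta_j$ satisfies the hypothesis of (b). Allowing for the errors along a lead and in one tie, each line costs at least $e^{-\theta}a_{ij}m_\tau e^{(\pm\Delta_{ij}-\tau)_+}$. By (9),
$$\Phi_\varphi(\ell u/3)\ge e^{-\theta}\Big(2+\frac{Q^*-5\theta}9\Big).$$
Since $0\le Q^*\le1$, both bounds are within $10\theta\le\eta$ of $2+Q^*/9$. ∎

### B. Proof of Lemma 1

We use the density-restoring partition of [17], which was applied to pointer chasing in [18]. Fix the random coins. We add public announcements to the algorithm. Given the public history, the two inputs are independent and uniform on some sets $X_1,X_2$.

Each internal vertex is *fixed* or *free*, and all are initially free. Pointers of fixed vertices are determined by the history. Between rounds we maintain the following property:

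$(*)$ Any assignment of pointers to a set $J$ of free vertices of $\mathcal C_c$ agrees with at most a fraction $(2/q)^{|J|}$ of $X_c$.

Let $v_j$ be the first vertex of the true path that is not fixed after $j-1$ rounds. In round $j$, both controllers send their messages. If $v_j$ is internal, its owner also announces its pointer, and $v_j$ becomes fixed.

Each controller then *splits* its current set. It takes an inclusion-maximal set $J$ of its free vertices for which some assignment agrees with at least a fraction $(2/q)^{|J|}$ of the remaining inputs. The empty set qualifies. It removes those inputs as one part and repeats until none remain. It announces the part containing its input, and the corresponding $J$ becomes fixed. Maximality restores $(*)$.

Consider the quantity
$$(\text{number of free vertices of }\mathcal C_c)\cdot\log q-\log|X_c|,$$
which starts at zero and is never negative. In expectation, a message raises it by at most $M$, and announcing and fixing a pointer does not raise it. Splitting changes it by at most $-|J|+\log(1/s)$, where $s$ is the fraction remaining just before the announced part was removed. The mean of $\log(1/s)$ is at most $\int_0^1\log(1/s)\,ds<2$. So the expected number of vertices fixed by splitting, over both controllers, is at most $2t(M+2)$.

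For $j\le t+1$ with $v_j$ internal, consider the controller that does not own $v_j$, and its vertices that are fixed after round $\min\{j,t\}$. Let $Z_j$ count those in the subtree rooted at $\pi(v_j)$. Let $Z_j'$ count those in the subtrees of the other children of $v_j$. Set both to zero if $v_j$ is a leaf.

Given the history of the first $j-1$ rounds, this set of fixed vertices is independent of $\pi(v_j)$. By $(*)$, $\mathbb EZ_j\le\frac2q\mathbb E(Z_j+Z_j')$. Vertices counted by $Z_j'$ are off the true path, so they were fixed by splitting. None is counted for two values of $j$. Therefore
$$\sum_{j\le t+1}\mathbb EZ_j\le\frac{2}{q-2}\sum_{j\le t+1}\mathbb EZ_j'\le\frac{4t(M+2)}{q-2}. \tag{10}$$

Ownership alternates along the path, so $|v_{j+1}|\le|v_j|+1+2Z_j$ for $j\le t$. Suppose all vertices of $\mathcal C_2$ on the true path end up fixed. Then $v_{t+1}$ is a leaf or belongs to $\mathcal C_1$, and $L\le|v_{t+1}|+1+2Z_{t+1}$. It follows that $2\sum_jZ_j\ge L-t-1$. By (10) and Markov's inequality, the probability of this event is at most the second term in the lemma.

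Otherwise, a correct guess must predict the pointer of the first free vertex of $\mathcal C_2$ on the guessed path. That vertex and the prediction are determined by the history and the input of $\mathcal C_1$. By $(*)$, the prediction is right with probability at most $2/q$. ∎

### C. Proof of Theorem 3

Let $s=C_0(\log M/M)^{1/n}$, $\theta=5ns^2$ and $\mu_0=24\theta$. We choose $C_0$ large, and then $C$ so large that $\bar\mu<1$ implies $s,\mu_0<1$.

Call finite convex functions $f_1,f_2$ on $\mathcal H$ *normalized* if $f=f_1+f_2$ attains its minimum $f^*$ at some $u^*\in\mathcal B_n$, and $f\le f^*+1$ on $\mathcal B_1$. The initial pair is normalized. We show by induction that, on a normalized pair, Algorithm 1 returns a point with $f\le f^*+\mu_0^r$. The case $r=0$ is immediate.

*1) Regularization preserves the minimum.* Subtracting constants, assume $f_1(0)=f_2(0)=0$, so that $-1\le f^*\le0$. The subgradient $g=g_1+g_2$ of $f$ at $0$ has $|g|\le1$. Hence $0\le\psi_c\le2$ on $\mathcal B_1$.

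Choose $h_c\in\partial\psi_c(u^*)$ with $h_1+h_2+g=0$. For every unit vector $v$,
$$2\ge\psi_1(v)+\psi_2(0)\ge f^*+\langle h_1,v\rangle.$$
Thus $|h_1|\le3$, and likewise $|h_2|\le3$. If $v_c$ attains the minimum defining $\bar\psi_c(u)$, then
$$\bar f(u)\ge f^*+\sum_c\big(\langle h_c,v_c-u\rangle+4|u-v_c|\big)\ge f^*+\sum_c|u-v_c|. \tag{11}$$
Since $\bar f\le f$, the minimum of $\bar f$ is $f^*$, and it is attained at $u^*$.

Now suppose $\bar f(u)\le f^*+\epsilon$. By (11), $v_c'=(u-v_c)/\epsilon\in\mathcal B_1$. Since $u=v_c+\epsilon v_c'$, convexity gives
$$f\Big(\frac u{1+\epsilon}\Big)\le\frac{\psi_1(v_1)+\psi_2(v_2)+\langle g,u\rangle+4\epsilon}{1+\epsilon}\le\frac{f^*+5\epsilon}{1+\epsilon}\le f^*+6\epsilon. \tag{12}$$

*2) Step 3 fits in one message.* We use Dudley's method of polyhedral approximation [19]. The function $\psi(v)=\bar\psi_c(nv)/(4n)$ is convex and $1$-Lipschitz, with $\psi(0)=0$. Take an $s$-net of $\mathcal B_2$ with at most $(5/s)^n$ points. By minimizing $\psi(v)+|v-x|^2/2$, write each net point as $x=v_x+a_x$ with $a_x\in\partial\psi(v_x)$.

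Given $v\in\mathcal B_1$ and $a\in\partial\psi(v)$, choose $x$ within $s$ of $v+a$. Then
$$0\le\psi(v)-\psi(v_x)-\langle a_x,v-v_x\rangle\le\langle a-a_x,v-v_x\rangle\le\tfrac14|v+a-x|^2\le\tfrac14s^2.$$
In an orthonormal basis, each of these tangent planes has $k$ coefficients of size at most $6$. Controller $\mathcal C_c$ sends them rounded to multiples of $s^2/(4k)$. After rescaling, the maximum of the rounded planes is within $2ns^2$ of $\bar\psi_c$ on $\mathcal B_n$.

It also sends each coordinate of $g_c$ modulo $8$, to within $s^2/(2n)$. Since $|g|\le1$, both controllers learn $g$ to within $s^2$. The total error on $\mathcal B_n$ is at most $\theta$. Each message has $O\big((5/s)^nk\log(2k/s)\big)$ bits, which is at most $M$ for large $C_0$.

*3) The induction.* The set $P$ is convex and compact, with nonempty interior. It contains $u^*$, and $\bar f\le f^*+4\theta$ on it. By John's theorem [20], every convex body in $\mathbb R^n$ lies between an ellipsoid and its $n$-fold dilate about its center. So $T$ exists, and the pair in Step 5 is normalized.

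By induction, $\bar f(u)\le f^*+4\theta\mu_0^{r-1}$. By (12), the returned point has error at most $24\theta\mu_0^{r-1}=\mu_0^r$.

*4) Curing rates.* Multiply the returned point by $R$. Each controller extends it optimally to its own nodes, which gives $y$ with $F(y)\le U_0^*+\Gamma\mu_0^r\le2\Gamma$.

To evaluate $\delta(y)$, the only missing data are the $k$ numbers $\sum_{j\in\mathcal C_2}\tilde b_{ij}e^{y_j-y_i}\in[0,2\Gamma]$ for $i\in\mathcal K$. Controller $\mathcal C_2$ sends them rounded up to multiples of $\Gamma\mu_0^r/k$. By (1), the resulting output is $2\mu_0^r$-accurate.

As $\mu_0\ge M^{-2/n}$, this takes at most $k\log(8k)+4r\log M$ bits. For large $C$, the condition $\bar\mu<1$ forces $M\ge k\log(8k)$ and $\nu:=4\log M/M\le1/4$. So $2+\nu t$ rounds suffice, and we may take $r=\lfloor(1-\nu)t\rfloor-2$. Finally, $M^{2\nu}=O(1)$ and $t\le4(t-3)$ give, for large $C$,
$$2\mu_0^r\le2M^{2\nu t}\mu_0^{\,t-3}\le\bar\mu^{\,t-3}.\qquad\blacksquare$$
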